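# Fine-Tune a Little, Prompt the Rest: Sharp Error Bounds and Equilibrium for Composite LLM Personalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalizing a large language model (LLM) by supervised fine-tuning (SFT) is accurate but expensive. In-context learning (ICL) is cheap but limited by pretraining. In the congestion model of Zhang, Yang and Bergemann, each user picks one of the two. What if she fine-tunes on some examples and prompts the resulting model with the others? How many examples must go into the weights, and what remains of the demand for fine-tuning?

We answer these questions in the same linear model. First, under spectral alignment, fine-tuning on an arbitrarily small proportional share of the data comes within a factor $5/3$ of optimally tuned full fine-tuning. Under isotropy the sharp factor is $25/16$. Second, for arbitrary designs we find the exact worst-case trade-off. Fine-tuning on $B$ examples per degree of freedom can guarantee $C$ times the prediction error of full fine-tuning if and only if $C\ge2$ and $1/B+1/C\le1$. Third, equilibrium demand for fine-tuning is bounded uniformly in price and congestion. As compute becomes abundant, fine-tuning's share of the load tends to zero, whereas it equals one when the methods are exclusive.

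## 1 Introduction

A user who holds labeled examples can train on them or place them in a prompt. Zhang, Yang and Bergemann (2026), henceforth ZYB, model this choice on a congested platform. Fine-tuning can learn directions that pretraining missed, but it uses more compute per example. Their users therefore fine-tune when compute is cheap and prompt when it is scarce.

Yet a fine-tuned model still accepts a prompt. Indeed, ZYB's GPT-2 experiments evaluate the fine-tuned model with 500 in-context examples. Their theory also contains what is needed to compose the methods: SFT outputs a Gaussian model, and ICL takes a Gaussian model as its prior. We study this composition through three questions.

- **Q1.** How much of the accuracy of SFT survives if almost all examples move to the prompt?
- **Q2.** For an arbitrary finite data set, how many examples must be used for fine-tuning?
- **Q3.** How does composition change equilibrium demand and congestion?

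Two difficulties arise. Tuned SFT corrects an overconfident prior by a different amount in each direction, while ICL has no tuning parameter. One small fine-tuning step must therefore prepare all directions at once. Moreover, a small subset of a general data set need not share its eigenvectors or even its span.

**Main Results.** For Q1, we keep ZYB's error measure and spectral assumptions (Section 3.1). Any positive proportional share of fine-tuning achieves error at most $5/3$ times that of optimally tuned SFT. Under isotropy the best factor is exactly $25/16$ (Theorem 1). There is no converse: composition can beat both pure methods by an unbounded factor (Proposition 1).

For Q2, we drop the spectral assumptions and determine all attainable pairs of subset size and prediction error (Theorem 2). In particular, two examples per degree of freedom suffice for twice the error of SFT. No budget that depends only on the dimension guarantees a smaller factor. With Gaussian covariates, the first few examples give a similar guarantee (Proposition 2).

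For Q3, we bound the fine-tuning volume of every best response by a constant independent of prices. When compute is abundant and congestion costs are quadratic, composition divides congestion by $\rho^{1/4}$ and every user's cost by $\rho^{3/4}$, where $\rho$ is the per-example compute ratio of SFT to ICL (Theorem 3).

**Related Literature.** The two personalization maps, the cost function and the argument for a unique congestion level come from ZYB. The Bayesian view of ICL is due to Xie et al. (2021). Bergemann, Bonatti and Smolin (2025) combine fine-tuning and inference tokens in a reduced-form production function. Bornschein et al. (2025) find empirically that combining fine-tuning with prompting matches or beats either method. Chlon and Huang (2026) compare the learning curves of the two channels. We know of no earlier guarantee for dividing one data set between them.

Theorem 1 follows the style of the risk comparisons with ridge regression by Dhillon et al. (2013) and Ali, Kolter and Tibshirani (2019). Its mechanism recalls the use of parameter noise to restore trainability (Ash and Adams, 2020). Proposition 1 exploits the classical saturation of ridge regression (Engl, Hanke and Neubauer, 1996).

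In Theorem 2, fine-tuning examples play a role similar to the landmarks of Nyström regression (Bach, 2013; El Alaoui and Mahoney, 2015). Our Lemma 3 adapts a known expectation identity for determinantal sampling (Dereziński, Khanna and Mahoney, 2020; Mutný, Dereziński and Krause, 2020; Fanuel, Schreurs and Suykens, 2020). Proposition 2 uses the kind of Gaussian projection estimate found in Halko, Martinsson and Tropp (2011) and Dereziński and Rebrova (2024). What we add here is the link between these tools and composite personalization, together with the exact trade-off.

**Roadmap.** Section 2 defines composite plans and the associated game. Section 3 treats Q1 and Q2, and Section 4 treats Q3. Section 5 discusses scope. Proofs are in the appendices.

## 2 Models of Composite Personalization

### 2.1 Statistical Model

**Pretraining and data.** As in ZYB, the pretrained model is a Gaussian $\mathcal N(\theta_{\rm pre},\Sigma_{\rm pre})$ on $\mathbb R^d$. Its center $\theta_{\rm pre}$ is a random estimate with mean $\bar\theta\in\operatorname{col}(\Sigma_{\rm pre})$ and covariance $\Sigma_{\rm pre}$. Write $r=\operatorname{rank}\Sigma_{\rm pre}$ and $\Lambda=\Sigma_{\rm pre}^\dagger$. Directions in $\ker\Lambda$ are *uncovered*.

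The task is $\theta^*\sim\mathcal N(0,\Sigma^*)$. The user has a fixed design $X\in\mathbb R^{N\times d}$ with $G=X^\top X\succ0$ and responses $Y\sim\mathcal N(X\theta^*,I)$. The pair $(\theta^*,Y)$ is independent of $\theta_{\rm pre}$. Unit noise is a normalization, obtained by dividing $X$ and $Y$ by the noise level.

**Composite plans.** A *plan* consists of a set $S\subseteq[N]$ of examples and a penalty $\mu$. It first applies ZYB's SFT map to $S$. With $A=X_S^\top X_S+\mu\Lambda$, this gives
$$
\theta_1=A^\dagger(X_S^\top Y_S+\mu\Lambda\theta_{\rm pre}),\qquad
\Sigma_1=A^\dagger(X_S^\top X_S+\mu^2\Lambda)A^\dagger .
$$
It then applies their ICL map, Bayesian updating, to the remaining examples:
$$
\theta_2=\theta_1+J(Y_{S^c}-X_{S^c}\theta_1),\qquad \Sigma_2=(I-JX_{S^c})\Sigma_1,
$$
where $J=\Sigma_1X_{S^c}^\top(X_{S^c}\Sigma_1X_{S^c}^\top+I)^{-1}$. The values $\mu=0$ and $\mu=\infty$ are read as limits. Taking $S=\emptyset$ gives pure ICL, and $S=[N]$ gives pure SFT. We write $\lambda$ for the penalty of pure SFT.

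**Errors.** The model responds using a draw $\hat\theta\sim\mathcal N(\theta_2,\Sigma_2)$. ZYB's error and the in-sample prediction error are, respectively,
$$
E=\mathbb E\|\hat\theta-\theta^*\|^2,\qquad \mathcal E=\mathbb E\|X(\hat\theta-\theta^*)\|^2 .
$$
They are proportional when $G$ is a multiple of $I$, as it is in ZYB's game. For pure SFT we write $E_{\rm SFT}^\lambda$ and $\mathcal E_{\rm SFT}^\lambda$, and we set $E_{\rm SFT}^*=\inf_\lambda E_{\rm SFT}^\lambda$.

### 2.2 A Continuum User Model with Composite Plans

A unit mass of users has finitely many types $t$, with masses $T(t)>0$. A user chooses a total sample size $N\ge0$, a fine-tuning size $n$, and a penalty $\mu\in[0,\infty]$. As in ZYB, sample sizes in the game are real numbers. We require
$$
n=0\quad\text{or}\quad \min\{n_0,N\}\le n\le N,
$$
where $n_0>0$ is a minimum batch, such as one pass through a basis.

The per-example resource requirements satisfy $\rho=R_{\rm SFT}/R_{\rm ICL}>1$. The user consumes $\ell=R_{\rm SFT}n+R_{\rm ICL}(N-n)$ and incurs the cost
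$$
E+H\ell,\qquad H=p+h(R).
$$
Here $p>0$ is the price, $R$ is aggregate consumption, and $h\ge0$ is continuous and strictly increasing.

In an *equilibrium*, each type mixes over actions that minimize its cost given $R$, and these actions generate $R$. We call this the *composite game*. Requiring $n\in\{0,N\}$ gives ZYB's *exclusive game*.

## 3 Statistical Analysis of Composite Plans

### 3.1 Fine-Tuning on a Vanishing Share of the Data

We begin with ZYB's spectral setting.

**Assumption 1 (Alignment).** In some orthonormal basis, $G=\operatorname{diag}(s_i)$ and $\Lambda$ are both diagonal. The split is *proportional*: $X_S^\top X_S=\epsilon G$ for some $\epsilon\in(0,1]$.

For example, the data may consist of $1/\epsilon$ passes through the basis, with $S$ one of the passes. Write $E(\epsilon,\mu)$ for the resulting error, and put
$$
\omega_i=\Lambda_{ii}/s_i,\qquad b_i=s_i\,\mathbb E(\theta_i^*-\bar\theta_i)^2 .
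$$
We call the instance *isotropic* if all covered directions share the same $s_i$, $\omega_i$ and $b_i>0$. This is implied by ZYB's isotropy assumption.

**Theorem 1 (Any Positive Share Suffices).** *Under Assumption 1, the following hold for every $\epsilon\in(0,1]$.*

1. *For every $\lambda\in(0,1]$, the penalty $\mu=\lambda\sqrt{3\epsilon/2}$ gives $E(\epsilon,\mu)\le\frac53E_{\rm SFT}^\lambda$. Moreover, $\min_\mu E(\epsilon,\mu)\le\frac53E_{\rm SFT}^*$.*
2. *In isotropic instances, $\min_\mu E(\epsilon,\mu)\le\frac{25}{16}E_{\rm SFT}^*$. No smaller constant holds for all such instances and all $\epsilon$.*

Pure ICL has no such guarantee, since its error in uncovered directions does not vanish with more data. A small fine-tuning step gives those directions positive variance, and the prompt can then learn them.

Covered directions benefit in another way. With $\mu$ of order $\sqrt\epsilon$, fine-tuning removes almost none of the pretrained bias. It does raise the model's variance by an amount that persists as $\epsilon\to0$. A model with higher variance gives more weight to its prompt.

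**Proposition 1 (Composition Can Beat Both Methods).** *For every integer $L\ge1$, there is an aligned instance with $r=d=2$ in which pure ICL and optimally tuned SFT both have error at least $\frac{\sqrt L}{48}E(1/L,1/L)$.*

The reason is that the SFT bias factor is linear in $\lambda\omega_i$ in well-measured directions, while the composite bias factor becomes quadratic as $\epsilon\to0$.

> **Finding 1:** Up to a small constant, the statistical advantage of SFT can be obtained by using it only to make the model responsive to its prompt.

### 3.2 The Exact Trade-off for Arbitrary Data Sets

We now drop Assumption 1 and count individual examples. Let $\omega_1,\dots,\omega_d$ be the eigenvalues of $\Omega=G^{-1/2}\Lambda G^{-1/2}$. The degrees of freedom of pure SFT, defined as the trace of its squared hat matrix, are
$$
\mathrm{df}(\lambda)=\sum_{i=1}^d(1+\lambda\omega_i)^{-2}\in[d-r,d].
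$$

**Definition 1.** A pair $(B,C)$ of positive numbers is *attainable* if every instance and every $\lambda\in(0,1]$ admit a random plan $(S,\mu)$, independent of $(\theta^*,\theta_{\rm pre},Y)$, with
$$
\mathbb E|S|\le B\,\mathrm{df}(\lambda),\qquad \mathbb E\,\mathcal E(S,\mu)\le C\,\mathcal E_{\rm SFT}^\lambda .
$$

**Theorem 2 (Exact Size–Error Trade-off).** *A pair $(B,C)$ is attainable if and only if*
$$
C\ge2\qquad\text{and}\qquad \frac1B+\frac1C\le1 .
$$
*Each such pair is attained with $\mu=0$, $|S|\le d$, and a law for $S$ that does not depend on $\bar\theta$ or $\Sigma^*$. A factor $C<2$ remains impossible if $B\,\mathrm{df}(\lambda)$ is replaced by any function of $d$.*

The corner $(2,2)$ has a simple reading. Since $\mathcal E_{\rm SFT}^\lambda\ge2\,\mathrm{df}(\lambda)$, it gives
$$
\mathbb E|S|/N\le\mathcal E_{\rm SFT}^\lambda/N .
$$
Suppose full fine-tuning brings the per-example prediction error down to one percent of the noise variance. Then fine-tuning on at most one percent of the examples, in expectation, brings it down to two percent.

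The lower bounds hold with $G=I$, where $\mathcal E=E$. They exceed the constants of Theorem 1 because a small subset need not be proportional. If some directions are observed far more often than others, no single penalty suits them all.

The plan in Theorem 2 selects examples by a determinantal rule that uses $X$ and $\Sigma_{\rm pre}$. Gaussian covariates make selection unnecessary.

**Proposition 2 (No Selection with Gaussian Covariates).** *Let $N\ge d$, and let the rows of $X$ be i.i.d. centered Gaussian with any nonsingular covariance, independent of the task, the pretraining and the noise. Fix $\lambda>0$. If $S$ consists of the first $\min\{d,\lceil3\,\mathrm{df}(\lambda)\rceil+2\}$ examples, then*
$$
\mathbb E[\mathcal E(S,0)\mid G]\le4\,\mathcal E_{\rm SFT}^\lambda+6 .
$$

> **Finding 2:** The number of examples needed in the weights is controlled by the degrees of freedom of the task, however large the data set is.

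## 4 The LLM-Serving Congestion Game with Composite Plans

Suppose every type satisfies Assumption 1 with $\epsilon=n/N$ and $s_i=g_iN$, where $g_i>0$. This extends ZYB's case of linear information growth to unequal $g_i$. Suppose also that every type has an uncovered direction with positive task variance.

For a covered direction $i$, let $\zeta_i=\mathbb E(\theta_i^*-\bar\theta_i)^2+2(\Sigma_{\rm pre})_{ii}$ be the pretrained error. Define
$$
N_0(t)=\max_{i\text{ covered}}\frac{2}{g_i\zeta_i},
$$
with $N_0=0$ if $r=0$. This quantity bounds the value of pretraining to a user who fine-tunes, measured in examples.

**Theorem 3 (Equilibrium with Composite Plans).** *Both games have an equilibrium and a unique equilibrium congestion level. In addition:*

1. *At every $H>0$, every best response of type $t$ in the composite game satisfies*
$$
n\le n_0+\frac{N_0(t)}{\rho-1}.
$$
2. *Let $\Phi_0(t,H)$ be the minimal cost in the exclusive game if $R_{\rm SFT}$ were lowered to $R_{\rm ICL}$. The minimal cost in the composite game is at most*
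$$
\tfrac53\,\Phi_0(t,H)+(R_{\rm SFT}-R_{\rm ICL})\,n_0H .
$$
*For isotropic types, $5/3$ improves to $25/16$.*

3. *Let $p=\eta p_0$ and $h(R)=\eta R^k$, with $p_0,k>0$ fixed. As $\eta\downarrow0$, eventually all users fine-tune in both games. Fine-tuning's share of the load is then $1$ in the exclusive game and tends to $0$ in the composite game. Moreover, for every type $t$,*
$$
\frac{R^*_{\rm comp}}{R^*_{\rm excl}}\to\rho^{-1/(k+2)},\qquad
\frac{\text{cost}_{\rm comp}(t)}{\text{cost}_{\rm excl}(t)}\to\rho^{-(k+1)/(k+2)} .
$$

In the exclusive game, demand for fine-tuning diverges as compute becomes cheap. Part 1 shows that composition caps it. Parts 1 and 2 together say that the SFT premium acts much like an entry fee, with further examples bought at the ICL rate.

Part 3 separates adoption from volume. Every user fine-tunes, yet almost all compute goes to prompts. At the values $\rho=6$ and $k=2$ of ZYB's simulations, limiting congestion falls by about 36% and user costs by about 74%.

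> **Finding 3:** When fine-tuned models can be prompted, abundant compute makes fine-tuning universal among users and negligible as a share of load.

## 5 Discussion and Conclusion

Requiring users to choose between SFT and ICL has first-order consequences. Without that requirement, a bounded amount of fine-tuning delivers the accuracy of full fine-tuning up to a small constant. The compute gap between the methods then drops out of the leading term of congestion as compute becomes abundant.

These are results about the linear model, and we report no experiments. They rely on ICL remaining Bayesian under the fine-tuned covariance. The economic conclusions also use ZYB's accounting, in which a prompted example is cheaper than a trained one. That may fail when a long prompt is reprocessed for many queries. The optimality in Theorem 2 concerns one round of fine-tuning on examples chosen without seeing their labels.

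Two questions remain open. The best constant for general aligned spectra lies between $25/16$ and $5/3$. We also have not determined when a profit-maximizing platform would permit composition.

## Appendix A. Derivations of the Error Formulas

We repeatedly use the Cauchy–Schwarz inequality $(1+a)^2\le(1+1/x)(x+a^2)$ in the forms
$$
\frac{x}{x+a^2}\le\frac{1+x}{(1+a)^2},\qquad
\frac{a^2}{x+a^2}\le\Big(1+\frac1x\Big)\frac{a^2}{(1+a)^2}\qquad(x>0,\ a\ge0).\tag{1}
$$

**Lemma 1.** *Let $\beta=\mathbb E[\theta_2\mid\theta^*]-\theta^*$. Then $\operatorname{Cov}(\theta_2\mid\theta^*)=\Sigma_2$, and*
$$
E=\mathbb E\|\beta\|^2+2\operatorname{tr}\Sigma_2,\qquad \mathcal E=\mathbb E\|X\beta\|^2+2\operatorname{tr}(G\Sigma_2).
$$

*Proof.* Since $\Lambda\Sigma_{\rm pre}\Lambda=\Lambda$, we have $\operatorname{Cov}(\theta_1\mid\theta^*)=\Sigma_1$. Given $\theta^*$, the responses $Y_{S^c}$ are independent of $\theta_1$. Hence
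$$
\operatorname{Cov}(\theta_2\mid\theta^*)=(I-JX_{S^c})\Sigma_1(I-JX_{S^c})^\top+JJ^\top=\Sigma_2,
$$
where we used $J=(I-JX_{S^c})\Sigma_1X_{S^c}^\top$. Drawing $\hat\theta$ adds a second copy of $\Sigma_2$. ∎

**Aligned instances.** Multiply coordinate $i$ by $\sqrt{s_i}$ and drop the index. Fine-tuning puts weight $\mu\omega/(\epsilon+\mu\omega)$ on $\theta_{\rm pre}$ and has variance $v=(\epsilon+\mu^2\omega)/(\epsilon+\mu\omega)^2$. Prompting divides both by $1+(1-\epsilon)v$. The final weight $f$ and variance $w$ are therefore
$$
f=\frac{\mu\omega(\epsilon+\mu\omega)}{D},\qquad w=\frac{\epsilon+\mu^2\omega}{D},\qquad
D=\epsilon+2\epsilon\mu\omega+\mu^2\omega^2+(1-\epsilon)\mu^2\omega .\tag{2}
$$
By Lemma 1, $E(\epsilon,\mu)=\sum_i(b_if_i^2+2w_i)/s_i$. If $\omega=0$ or $\mu=0$, then $(f,w)=(0,1)$. Subtracting in (2) gives
$$
1-f-w=\epsilon\mu(1-\mu)\omega/D.\tag{3}
$$
For pure SFT, put $a=\lambda\omega$. Then
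$$
f=\frac{a}{1+a},\qquad w=\frac{1+\lambda a}{(1+a)^2}=(1-f)^2+\frac{f^2}{\omega}\ \ge\ \frac1{1+\omega},\tag{4}
$$
where $f^2/\omega$ is read as $0$ if $\omega=0$. The last step is Cauchy–Schwarz, with equality at $\lambda=1$.

**General instances.** Set $U=XG^{-1/2}$, so that $U^\top U=I$. Let $u=G^{1/2}(\bar\theta-\theta^*)$ and $M=\Omega+\Omega^2$. Work in an eigenbasis of $\Omega$, with $b_i=\mathbb Eu_i^2$ and $a_i=\lambda\omega_i$. In the coordinates $\vartheta=G^{1/2}\theta$, pure SFT has bias $(I+\lambda\Omega)^{-1}\lambda\Omega u$ and covariance $(I+\lambda\Omega)^{-2}(I+\lambda^2\Omega)$. Thus
$$
\mathcal E_{\rm SFT}^\lambda=\sum_i\frac{b_ia_i^2}{(1+a_i)^2}+2\sum_i\frac{1+\lambda a_i}{(1+a_i)^2}.\tag{5}
$$
We call these its bias and variance terms.

Say that $S$ is *admissible* if $\ker U_S\cap\ker\Omega=\{0\}$. For such $S$, let the columns of $F$ be a basis of $\ker U_S$, and define
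$$
Q_S=F(F^\top MF)^{-1}F^\top,\qquad W_S=\Omega Q_S\Omega .
$$
Both are zero if the kernel is trivial.

**Lemma 2.** *If $S$ is admissible, then $0\preceq W_S\preceq I$ and*
$$
\mathcal E(S,0)\le\mathbb E[u^\top W_Su]+2\operatorname{tr}(I-W_S).
$$

*Proof.* Let $G_S=U_S^\top U_S$, and let the columns of $V$ be a basis of the row space of $U_S$. For $\mu>0$, the fine-tuned center is the unique solution of
$$
(G_S+\mu\Omega)\vartheta_1=U_S^\top Y_S+\mu\Omega\vartheta_{\rm pre}.
$$
Multiply by $V^\top$ and by $F^\top/\mu$, and let $\mu\downarrow0$. The limiting system is
$$
V^\top G_S\vartheta_1=V^\top U_S^\top Y_S,\qquad F^\top\Omega\vartheta_1=F^\top\Omega\vartheta_{\rm pre}.
$$
It is nonsingular: a null vector $y$ lies in $\ker U_S$ and satisfies $y^\top\Omega y=0$, so $y=0$.

Given $\theta^*$, the two right-hand sides are independent, with covariances $V^\top G_SV$ and $F^\top\Omega F$. Put $\Omega_S=\Omega F(F^\top\Omega F)^{-1}F^\top\Omega$. Then $\vartheta_1$ has inverse covariance $G_S+\Omega_S$, and
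$$
(G_S+\Omega_S)\vartheta_1=U_S^\top Y_S+\Omega_S\vartheta_{\rm pre}.
$$
Bayesian updating adds $U_{S^c}^\top U_{S^c}$ to the matrix on the left and $U_{S^c}^\top Y_{S^c}$ to the right. So the final covariance is $(I+\Omega_S)^{-1}$, and the final bias is $(I+\Omega_S)^{-1}\Omega_Su$.

By the Woodbury identity, $(I+\Omega_S)^{-1}=I-W_S$. Hence $0\preceq W_S\preceq I$ and the bias is $W_Su$. Now apply Lemma 1 and $W_S^2\preceq W_S$. ∎

## Appendix B. Proofs of Theorems in Section 3

### B.1 Proof of Theorem 1

**Part 1.** By (4), a penalty $\lambda>1$ is no better than $\lambda=1$. So the second claim follows from the first.

Let $c=2/3$, $\gamma=\sqrt{c\epsilon}$ and $a=\lambda\omega$. Substituting $\mu=\lambda\sqrt{\epsilon/c}$ into (2) gives
$$
f=\frac{a(\gamma+a)}{D'},\qquad w=\frac{c+\lambda a}{D'},\qquad D'=c+2\gamma a+a^2+(1-\epsilon)\lambda a .
$$
Since $2\gamma\ge\epsilon\lambda$, we have $D'\ge c+\lambda a+a^2$. By (1),
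$$
w\le\frac{1+c+\lambda a}{(1+a)^2}\le\frac53\cdot\frac{1+\lambda a}{(1+a)^2}.
$$

For the bias, let $\kappa=\sqrt{5/3}$. It suffices to show that
$$
(\gamma+a)(1+a)\le\kappa(c+2\gamma a+a^2).
$$
Both sides are affine in $\gamma\in[0,\sqrt c]$, so we check the endpoints.

- At $\gamma=\sqrt c$, the inequality reduces to $1+a\le\kappa(\sqrt c+a)$. This holds because $\kappa>1$ and $\kappa^2c=10/9$.
- At $\gamma=0$, it reads $(\kappa-1)a^2-a+\kappa c\ge0$. The discriminant is $1-\frac83(\frac53-\kappa)$, which is negative because $\kappa<31/24$.

Thus $f^2\le\frac53a^2/(1+a)^2$. Compare with (4) and sum over directions.

**Part 2, upper bound.** Uncovered directions contribute equally to the two errors. In a covered direction, define $a\in(0,\omega)$ by $2/a=b+2/\omega$, and put $\phi(f)=f^2/a+(1-f)^2$. By (4), pure SFT has $bf^2+2w=2\phi(f)$. The minimum is $2/(1+a)$, attained at $f=a/(1+a)$.

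Now consider composite plans. As $\mu$ runs over $[0,1]$, the weight $f$ takes every value between $0$ and $f_0=\omega/(1+\omega)$. By (3), $w\le1-f$ throughout.

If $a/2\le f_0$, choose $f=a/2$. Since $b\le2/a$, we get $bf^2+2w\le2(1-a/4)$. The ratio to SFT is at most
$$
(1+a)(1-a/4)=\tfrac{25}{16}-\tfrac14\big(a-\tfrac32\big)^2\le\tfrac{25}{16}.
$$

If $a/2>f_0$, choose $\mu=1$, which gives $bf^2+2w=2\phi(f_0)$. The function $\phi$ increases on $[f_0,1]$, because $f_0>a/(1+a)$. For $a<2$, we have $\phi(f_0)\le\phi(a/2)\le1-a/4$, and the same bound follows. For $a\ge2$, the ratio is at most $(1+a)\phi(1)=1+1/a\le3/2$.

**Part 2, sharpness.** Take $r=d$ and $b=4/3$. By (3) and $D\ge\epsilon+\mu^2\omega^2$, every $\mu$ satisfies $1-f-w\le\sqrt\epsilon/2$. Hence
$$
bf^2+2w\ge\tfrac43f^2+2(1-f)-\sqrt\epsilon\ge\tfrac54-\sqrt\epsilon .
$$
As $\omega\to\infty$, the optimal SFT value $2/(1+a)$ tends to $4/5$. Letting $\epsilon\to0$ gives the ratio $25/16$. ∎

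### B.2 Proof of Theorem 2

**Step 1: Constructing the random subset.**

**Lemma 3.** *For each $q>0$, there is a law on admissible sets of size at most $d$, depending only on $X$, $\Lambda$ and $q$, such that*
$$
\mathbb EW_S=\Omega(M+qI)^{-1}\Omega,\qquad \mathbb E|S|=q\operatorname{tr}(M+qI)^{-1}.
$$

*Proof.* Let $\xi_j^\top$ be the rows of $U$, and put $M(y)=M+\sum_jy_j\xi_j\xi_j^\top$. Every minor of $M(y)$ is affine in each $y_j$. With $y^S=\prod_{j\in S}y_j$, we can therefore write
$$
\det M(y)=\sum_S\delta_S\,y^S,\qquad \Omega\operatorname{adj}(M(y))\,\Omega=\sum_S\Delta_S\,y^S .
$$
The determinant has degree at most $d$, so $\delta_S=0$ for $|S|>d$.

For $y\ge0$ we have $M(y)\succeq\Omega^2$. Hence
$$
0\preceq\Omega\operatorname{adj}(M(y))\,\Omega\preceq\det M(y)\cdot I .
$$
This is immediate for invertible $M(y)$. In the singular case, add a vanishing multiple of $I$.

Set $y_j=x$ on $S$ and $y_j=0$ elsewhere, divide by $x^{|S|}$, and let $x\to\infty$. This gives $0\preceq\Delta_S\preceq\delta_SI$. In particular $\delta_S\ge0$, and $\Delta_S=0$ whenever $\delta_S=0$.

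If $\delta_S>0$, then $M+xG_S$ is invertible for large $x$, so $S$ is admissible. Block inversion along $\ker U_S$ and its orthogonal complement gives $(M+xG_S)^{-1}\to Q_S$. Thus $\Delta_S=\delta_SW_S$.

Let $\mathbb P(S)=\delta_Sq^{|S|}/\det(M+qI)$. Since $M(q,\dots,q)=M+qI$, these probabilities sum to one and give the first identity. The second follows by applying $q\,\frac{d}{dq}$ to $\log\det(M+qI)$. ∎

**Step 2: Sufficiency.** Suppose $C\ge2$ and $1/B+1/C\le1$. Put $c=1/(C-1)\le1$, and apply Lemma 3 with $q=c/\lambda^2$. Then $\mathbb EW_S$ is diagonal, with entries $a_i^2/(c+\lambda a_i+a_i^2)$. By (1),
$$
(\mathbb EW_S)_{ii}\le\Big(1+\frac1c\Big)\frac{a_i^2}{(1+a_i)^2},\qquad
1-(\mathbb EW_S)_{ii}\le(1+c)\frac{1+\lambda a_i}{(1+a_i)^2}.
$$
We have $1+1/c=C$ and $1+c\le2\le C$. So Lemma 2 and (5) give $\mathbb E\,\mathcal E(S,0)\le C\mathcal E_{\rm SFT}^\lambda$. Again by (1),
$$
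\mathbb E|S|\le\sum_i\frac{c}{c+a_i^2}\le(1+c)\,\mathrm{df}(\lambda)=\frac{C}{C-1}\,\mathrm{df}(\lambda)\le B\,\mathrm{df}(\lambda).
$$

**Step 3: A hard family of instances.** Fix $d$, $b>2$ and $a>0$, and put $z=1/(1+a)$. Let the integer $L$ tend to infinity. Take
$$
\Lambda=LI,\qquad \bar\theta=0,\qquad \Sigma^*=bI,\qquad \lambda=a/L .
$$
For each $i\in[d]$, let $X$ contain $L^i$ rows equal to $L^{-i/2}e_i^\top$. Then $G=I$ and $\mathrm{df}(\lambda)=dz^2$. By (5),
$$
\mathcal E_{\rm SFT}^\lambda\to d\,[\,b(1-z)^2+2z^2\,].
$$

We claim that, uniformly over plans,
$$
\mathcal E(S,\mu)+(b-2)|S|\ge bd-2-o(1).\tag{6}
$$
This is clear if $|S|>\sqrt L$, so assume $|S|\le\sqrt L$. By taking limits, we may also assume $0<\mu<\infty$.

Let $\epsilon_i$ be the fraction of the rows in direction $i$ that lie in $S$. The coordinates decouple, and (2) applies to coordinate $i$ with $\epsilon=\epsilon_i$, including $\epsilon_i=0$. With $\nu=\mu^2L^2$, it gives
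$$
f_i\ge\nu/D_i,\qquad w_i\ge\epsilon_i/D_i,\qquad D_i\le(\sqrt{\epsilon_i}+\sqrt\nu)^2+\nu/L .
$$
If $\epsilon_i\le L^{-1/4}\nu$, then $f_i\ge1-o(1)$, and the coordinate contributes at least $b-o(1)$. If $\epsilon_i\ge L^{1/4}\nu$, then $w_i\ge1-o(1)$, and it contributes at least $2-o(1)$.

Every nonzero $\epsilon_i$ lies in $[L^{-i},L^{1/2-i}]$. Any two of them therefore differ by a factor of at least $\sqrt L$. So at most one coordinate falls in neither case. If $S$ meets $m\le|S|$ coordinates, it follows that
$$
\mathcal E(S,\mu)\ge b(d-m)+2(m-1)-o(1),
$$
which proves (6).

**Step 4: Necessity.** Suppose the error factor $C$ can be guaranteed with $\mathbb E|S|\le\psi(d)$ for some function $\psi$. Take expectations in (6) with $z=1/2$. Let $L\to\infty$ and then $b\downarrow2$. We obtain $Cd\ge2d-2$ for every $d$, so $C\ge2$. This includes the case $\psi(d)=Bd$.

Finally, suppose $(B,C)$ is attainable. Take expectations in (6), let $L\to\infty$, divide by $bd$, and let $b\to\infty$. This gives
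$$
C(1-z)^2+Bz^2\ge1\qquad\text{for all }z\in(0,1).
$$
At $z=C/(B+C)$, the left side equals $(1/B+1/C)^{-1}$. ∎

## Appendix C. Proof of Theorem 3

**Existence and uniqueness.** We follow ZYB's argument. Buying nothing costs the pretrained error $E_{\rm pre}$, so every optimal action has $\ell\le E_{\rm pre}/H$. If $n>0$, an uncovered direction $i$ contributes error $2/(g_iN)$. So we may restrict such actions to those with $N$, and hence $n/N$, bounded away from zero.

For $H\ge p$, each type thus minimizes a continuous cost over a fixed compact set. By the maximum theorem, aggregate demand with mixing is a bounded, upper hemicontinuous correspondence in $R$ whose values are nonempty compact intervals. Kakutani's theorem gives an equilibrium.

If $\ell$ is optimal at $H$ and $\ell'$ is optimal at $H'>H$, adding the two optimality inequalities gives $\ell'\le\ell$. Since $h$ is strictly increasing, there cannot be two equilibrium congestion levels.

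**Part 1.** Put $\Gamma=2\sum_{i=1}^d1/g_i$. Any action with $n>0$ and $\mu=0$ has error exactly $\Gamma/N$, by (2). We claim that every action with $n>0$ satisfies
$$
E\ge\frac{\Gamma}{N+N_0}.\tag{7}
$$

An uncovered direction contributes $2/(g_iN)$. In a covered direction, the final center is $f\theta_{{\rm pre},i}+\psi^\top Y$ for a vector $\psi$ with $\psi^\top Xe_i=1-f$. Cauchy–Schwarz gives $\|\psi\|^2\ge(1-f)^2/s_i$. By Lemma 1, this direction contributes at least
$$
\zeta_if^2+\frac{2(1-f)^2}{s_i}\ge\frac{2}{s_i+2/\zeta_i}\ge\frac{2}{g_i(N+N_0)} .
$$
Summing proves (7).

Let $(N,n,\mu)$ be optimal with $n>0$. It consumes $R_{\rm ICL}[N+(\rho-1)n]$. Consider the action
$$
\big(N+N_0,\ \min\{n_0,N+N_0\},\ 0\big).
$$
By (7), its error is no larger. It consumes at most $R_{\rm ICL}[N+N_0+(\rho-1)n_0]$. Optimality therefore requires $(\rho-1)n\le N_0+(\rho-1)n_0$.

**Part 2.** If $\Phi_0$ is attained by pure ICL, use the same action. If it is attained by pure SFT with $N$ examples, keep $N$, set $n=\min\{n_0,N\}$, and apply Theorem 1.

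**Part 3.** In either game, $R\le\bar E/H$ with $\bar E=\max_tE_{\rm pre}(t)$. Thus $H\le\eta[p_0+(\bar E/H)^k]$, which forces $H\to0$.

Let $\varrho=R_{\rm ICL}$ in the composite game and $\varrho=R_{\rm SFT}$ in the exclusive game. Choose $N=\sqrt{\Gamma/(\varrho H)}$, $\mu=0$ and the smallest permitted positive $n$. This action costs
$$
2\sqrt{\Gamma\varrho H}+O(H)\to0 .
$$
Pure ICL costs at least the task variance in the uncovered directions, which is positive. So eventually every user fine-tunes.

Every action with $n>0$ has $N\le\ell/\varrho$. Put $y=(\ell+\varrho N_0)\sqrt{H/(\Gamma\varrho)}$. By (7), the action costs at least
$$
\sqrt{\Gamma\varrho H}\,(y+1/y)-\varrho N_0H .
$$
Comparing the last two displays shows that $y\to1$ uniformly over optimal actions. Therefore each type has $\ell\sim\sqrt{\Gamma\varrho/H}$ and cost $\sim2\sqrt{\Gamma\varrho H}$.

In particular $R\to\infty$ and $H\sim\eta R^k$. Summing demands gives
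$$
R^{k+2}\sim\frac{\varrho}{\eta}\Big(\sum_tT(t)\sqrt{\Gamma(t)}\Big)^2 .
$$
Both limits follow by comparing the two values of $\varrho$. In the composite game, the fine-tuning load is bounded by Part 1, so its share tends to zero. ∎

## Appendix D. Proofs of Propositions

### D.1 Proof of Proposition 1

Take $G=\operatorname{diag}(L,1)$, $\Lambda=LI$, $\bar\theta=0$ and $\Sigma^*=\operatorname{diag}(L,0)$. Then $(\omega_1,\omega_2)=(1,L)$ and
$$
L\cdot E=L^2f_1^2+2w_1+2Lw_2 .
$$

For pure SFT, use (4). If $\lambda\ge L^{-3/4}$, the first term is at least $\sqrt L/4$. Otherwise the last term is at least $2L/(1+L^{1/4})^2\ge\sqrt L/2$. Since $r=d$, pure ICL coincides with pure SFT at $\lambda=1$.

For $\epsilon=\mu=1/L$, formula (2) gives $D_1\ge1/L$ and $D_2\ge1$. Hence $f_1\le2/L$, $w_1\le2$ and $w_2\le2/L$. So $L\cdot E\le12$. ∎

### D.2 Proof of Proposition 2

Condition on $G$, which fixes $n=|S|$. The law of $X$ is invariant under left multiplication by orthogonal matrices. So $U$ is uniform among $N\times d$ matrices with orthonormal columns. If $n=d$, then $W_S=0$ almost surely, and Lemma 2 gives
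$$
\mathcal E(S,0)\le2n\le6\,\mathrm{df}(\lambda)+6\le3\mathcal E_{\rm SFT}^\lambda+6.
$$

Suppose $n<d$. Then $\ker U_S$ is a uniform subspace of codimension $n$. We represent it as the kernel of a standard Gaussian $n\times d$ matrix with columns $\phi_j$.

Let $q=1/(2\lambda^2)$ and $M_j=\omega_j+\omega_j^2$. Since $\min\{1,1/(2a^2)\}<3/(1+a)^2$ for all $a\ge0$,
$$
n-2\ge3\,\mathrm{df}(\lambda)>\sum_j\min\{1,q/M_j\}.\tag{8}
$$
In particular $n>\dim\ker\Omega$, so $S$ is almost surely admissible.

**Bias.** Fix $i$. Split the other indices into $I_1=\{j\ne i:M_j\le q\}$ and the rest, $I_2$. Let $v$ be the component of $\phi_i$ orthogonal to $\{\phi_j\}_{j\in I_1}$. Then $\|v\|^2$ is chi-squared with $n-|I_1|>2$ degrees of freedom.

Every $y\in\ker U_S$ satisfies $y_i\|v\|^2=-\sum_{j\in I_2}y_j\langle v,\phi_j\rangle$. By Cauchy–Schwarz,
$$
y_i^2\le Z\sum_{j\in I_2}M_jy_j^2,\qquad Z=\sum_{j\in I_2}\frac{\langle v,\phi_j\rangle^2}{M_j\|v\|^4}.
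$$
Therefore
$$
(Q_S)_{ii}=\max_{0\ne y\in\ker U_S}\frac{y_i^2}{y^\top My}\le\frac{Z}{1+M_iZ}.
$$
By (8), $\mathbb EZ=\sum_{j\in I_2}M_j^{-1}/(n-|I_1|-2)\le1/q$. Jensen's inequality and (1) now give
$$
(\mathbb EW_S)_{ii}\le\frac{\omega_i^2}{q+M_i}\le\frac{3a_i^2}{(1+a_i)^2}.
$$
The off-diagonal entries of $\mathbb EW_S$ vanish, by invariance under coordinate sign changes. So $\mathbb E[u^\top W_Su]$ is at most three times the bias term of (5).

**Variance.** Write $W_S=K^{1/2}\Pi K^{1/2}$, where $K=\Omega(I+\Omega)^{-1}\preceq I$ and $\Pi=M^{1/2}Q_SM^{1/2}$ is an orthogonal projector of rank $d-n$. Then
$$
2\operatorname{tr}(I-W_S)\le2\sum_i\frac1{1+\omega_i}+2n\le2\sum_i\frac1{1+\omega_i}+6\,\mathrm{df}(\lambda)+6 .
$$
By the inequality in (4) and the definition of $\mathrm{df}(\lambda)$, this is at most $6$ plus four times the variance term of (5). Lemma 2 completes the proof. ∎
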